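# Online Constrained Meta-Learning: A Short Proof of the Generalization Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Online constrained meta-learning learns a regularization bias from a stream of tasks whose objectives and constraints are seen only through samples. Xu and Zhu (NeurIPS 2023) bounded the optimality gap and the constraint violation of an algorithm for this problem built on non-convex Follow-the-Perturbed-Leader (FTPL). This paper gives a short, complete proof of their main theorem, for the same algorithm and the same parameters. The within-task analysis uses one optimality condition and one projection. The FTPL regret bound is proved from one pointwise inequality, with no be-the-leader lemma and no stability estimate. Beyond elementary convexity, the only result imported is Hoeffding's inequality for vectors. The proof also removes two assumptions and one error term from the theorem.

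## 1 Introduction

Meta-learning uses earlier tasks to reduce the data needed for a new one. A common method regularizes each task toward a shared bias and learns that bias online. Its error then scales with the spread of the optimal task parameters [3, 6].

Xu and Zhu [14] extend this guarantee to tasks with expectation constraints. Their main result, [14, Theorem 1], has to overcome two difficulties. First, the learner optimizes over a sampled feasible set, which may exclude the true optimum and include infeasible points. Second, the validation loss is a non-convex function of the bias. For the second difficulty they adopt FTPL with exponential perturbations from Suggala and Netrapalli [13], whose analysis is a substantial argument of its own.

**Main contribution.** We prove [14, Theorem 1 and Corollary 1] without using any result of [14] or [13].

(i) We bound the loss of the perturbed leader by a telescoping term plus the discrete Laplacian of a convex potential. The bound comes from inserting two candidate points into two maximization problems, and it replaces the whole stability analysis of FTPL.

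(ii) We test the within-task optimality condition at the projection of the true optimum onto the sampled feasible set. This gives a deterministic bound for every bias and every regularization weight, without Lagrange multipliers.

(iii) The resulting theorem is slightly stronger. It needs neither the linear independence constraint qualification (LICQ) nor second derivatives, and one validation point per task suffices.

Table 1 summarizes the differences.

Table 1: Ingredients of the two analyses

| | [14], with FTPL as analyzed in [13] | This paper |
|---|---|---|
| LICQ and second derivatives | assumed | not used |
| Error term in the validation size | present | absent |
| FTPL regret | be-the-leader induction, two monotonicity lemmas, a case split, a self-bounding stability estimate | inequality (10) and its expectation |

**Related works.** Kalai and Vempala [8] analyze FTPL for linear losses by shifting the perturbation, a device we also use. Abernethy et al. [1] express its regret, again for linear losses, through the curvature of a smoothed potential. For non-convex Lipschitz losses, Agarwal, Gonen and Hazan [2] prove regret $\mathcal O(T^{2/3})$, and [13] improves this to $\mathcal O(\sqrt T)$. The recent paper [5] reuses the stability estimate of [13].

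The argument closest to our FTPL proof is that of Hazan [7, Theorem 14.2]. It works with the same potential, together with the be-the-leader lemma and an auxiliary Gaussian vector. It treats Gaussian perturbations, so it does not cover the algorithm of [14]. Our inequality (10) holds for every value of the perturbation and bounds the loss directly.

The other tools are standard. Moving toward a Slater point is Robinson's error bound [12]; see [10] for sampled constraints under Slater's condition. Non-expansiveness of proximal maps is due to Moreau [9]. Concentration of gradients on a net is used for empirical risk minimization in [15]. The use of fresh validation data is the online-to-batch argument [4]. Our comparison with [14] rests on its main text. Its appendices were not consulted, and they may use some of these standard tools as well.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$, and $[a]_+=\max\{a,0\}$. A variable $X\sim\mathrm{Exp}(\eta)$ satisfies $\mathbb P(X\ge s)=e^{-\eta s}$ for $s\ge0$. The law of $d$ independent copies is $\mathrm{Exp}(\eta)^d$.

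## 2 Problem Formulation

This section and the next recall the setting of [14].

### 2.1 Sequential constrained tasks

Fix tasks $\mathcal T_1,\dots,\mathcal T_T$. Task $\mathcal T_t$ consists of distributions $\mathcal D_{0,t},\dots,\mathcal D_{m,t}$ and thresholds $c_{1,t},\dots,c_{m,t}$. Given a parameter set $\Theta\subseteq\mathbb R^d$ and functions $\ell_0,\dots,\ell_m$, put $F_{i,t}(\theta)=\mathbb E_{z\sim\mathcal D_{i,t}}[\ell_i(\theta,z)]$. Fix an optimal parameter

$$\theta_t^*\in\operatorname*{argmin}_{\theta\in\mathcal K_t}F_{0,t}(\theta),\qquad \mathcal K_t=\{\theta\in\Theta: F_{i,t}(\theta)\le c_{i,t},\ 1\le i\le m\}.\tag{1}$$

The learner receives $n_0\ge2$ i.i.d. training points from $\mathcal D_{0,t}$, and $n_+\ge2$ from each $\mathcal D_{i,t}$ with $i\ge1$. These $m+1$ samples may depend on one another. Let $\hat F_{i,t}$ be the sample average of $\ell_i$. Let $\hat{\mathcal K}_t$ be the feasible set in (1) with $\hat F_{i,t}$ in place of $F_{i,t}$.

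### 2.2 Performance metrics

For deployed parameters $\theta_1,\dots,\theta_T$, the task-averaged optimality gap (TAOG) and constraint violations (TACV) are

$$\bar R_0=\frac1T\sum_{t=1}^T\big[F_{0,t}(\theta_t)-F_{0,t}(\theta_t^*)\big]_+,\qquad \bar R_i=\frac1T\sum_{t=1}^T\big[F_{i,t}(\theta_t)-c_{i,t}\big]_+\quad(1\le i\le m).$$

### 2.3 Dissimilarity of tasks

The dissimilarities $\mathcal S$ of the task sequence and $\mathcal S_p$ of a task distribution $p$ are given by

$$\mathcal S^2=\min_\phi\frac1{2T}\sum_{t=1}^T\|\theta_t^*-\phi\|^2,\qquad \mathcal S_p^2=\min_\phi\mathbb E_{\mathcal T_t\sim p}\Big[\tfrac12\|\theta_t^*-\phi\|^2\Big].$$

The first minimum is attained at $\phi^*=\frac1T\sum_t\theta_t^*$.

## 3 The Online Constrained Meta-Learning Algorithm

Algorithm 1 of [14] takes parameters $\lambda,\eta>0$ and an arbitrary initial bias $\phi_1$. Round $t$ has two steps.

### 3.1 Adaptation to the task

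The learner draws the training data and deploys $\theta_t=A_t(\phi_t)$, where

$$A_t(\phi)=\operatorname*{argmin}_{\theta\in\hat{\mathcal K}_t}\ \hat F_{0,t}(\theta)+\frac\lambda2\|\theta-\phi\|^2.\tag{2}$$

### 3.2 Update of the meta-parameter

The learner then draws $n_v\ge1$ fresh validation points from $\mathcal D_{0,t}$. Let $f_t(\phi)$ be the average of $\ell_0(A_t(\phi),z)$ over these points. With $\sigma_t\sim\mathrm{Exp}(\eta)^d$ drawn independently of all data, the next bias is

$$\phi_{t+1}\in\operatorname*{argmin}_{\phi\in\Theta}\ \sum_{s=1}^tf_s(\phi)-\langle\sigma_t,\phi\rangle.\tag{3}$$

Ties may be broken by any measurable rule.

## 4 Theoretical Results

We first treat a single task (Section 4.1) and then the whole algorithm (Section 4.2). The following assumptions are in force throughout. They are the hypotheses of [14, Theorem 1] with the LICQ and the second derivatives omitted.

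**Assumption 1** (Feasible sets). *The set $\Theta\subseteq[-D,D]^d$ is closed and convex. There are $\mathcal B,\mathcal C>0$ and a fixed compact set $W\subseteq\Theta$ of diameter at most $\mathcal B$ such that, for each $t$ and almost surely:*

*(i) $\mathcal K_t\cup\hat{\mathcal K}_t\subseteq W$;*

*(ii) some point of $\Theta$ satisfies $F_{i,t}\le c_{i,t}-\mathcal C$ for all $i\ge1$, and some point of $\Theta$ satisfies $\hat F_{i,t}\le c_{i,t}-\mathcal C$ for all $i\ge1$.*

**Assumption 2** (Losses). *For every $z$, the following hold on $\Theta$. All $\ell_i(\cdot,z)$ are convex. The loss $\ell_0(\cdot,z)$ is $L_0$-Lipschitz and has a $\rho$-Lipschitz gradient. For $i\ge1$, the function $\ell_i(\cdot,z)$ is $L_c$-Lipschitz and $|\ell_i(\cdot,z)-c_{i,t}|\le M$ for all $t$.*

**Remark 1.** That $\Theta$ is closed and convex is implicit in [14], which treats (2) as a convex program with a minimizer. Part (ii) of Assumption 1 is Slater's condition with margin $\mathcal C$. Definition 2 of [14] prints the margin with the opposite sign. We read this as a misprint, since the printed condition would not even make (2) feasible. Gradients are taken within the affine hull of $\Theta$, so $\|\nabla\ell_0\|\le L_0$ on $\Theta$.

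### 4.1 Generalization on a single constrained task

The training data affect our bounds only through the two sampling errors

$$\gamma_t=\sup_{\theta\in W}\|\nabla\hat F_{0,t}(\theta)-\nabla F_{0,t}(\theta)\|,\qquad \varepsilon_t=\max_{1\le i\le m}\ \sup_{\theta\in W}|\hat F_{i,t}(\theta)-F_{i,t}(\theta)|.$$

Define

$$\alpha=\frac{\sqrt d\,\big(\rho\mathcal B+L_0\sqrt{\ln n_0}\big)}{\sqrt{n_0}},\qquad \beta=\frac{L_c\mathcal B+M\sqrt{d\ln n_++\ln m}}{\sqrt{n_+}},\qquad \kappa=\frac{L_0\mathcal B}{\mathcal C}.$$

**Lemma 1.** *For each $t$, $\mathbb E[\gamma_t^2]\le81\alpha^2$ and $\mathbb E[\varepsilon_t]\le9\beta$.*

**Proposition 1.** *For any training data satisfying Assumption 1, the map $A_t$ is 1-Lipschitz, and for all $\phi\in\mathbb R^d$,*

$$-\kappa\varepsilon_t\ \le\ F_{0,t}(A_t(\phi))-F_{0,t}(\theta_t^*)\ \le\ \frac\lambda2\|\phi-\theta_t^*\|^2+\frac{\gamma_t^2}{2\lambda}+\kappa\varepsilon_t.\tag{4}$$

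Appendix A proves both statements. The lower bound in (4) is needed because the TAOG takes a positive part in every round, whereas regret controls only a signed sum.

### 4.2 Generalization over the task sequence

The next statement concerns FTPL alone and uses no convexity of the losses.

**Proposition 2.** *Let $f_1,\dots,f_T$ be fixed $L$-Lipschitz functions on a compact set $\Theta\subseteq[-D,D]^d$. For $1\le t\le T$, let $x_t$ minimize $\sum_{s<t}f_s(x)-\langle\sigma_{t-1},x\rangle$ over $\Theta$, where $\sigma_{t-1}\sim\mathrm{Exp}(\eta)^d$. Then for every $\phi\in\Theta$,*

$$\sum_{t=1}^T\mathbb E\big[f_t(x_t)-f_t(\phi)\big]\le\frac{2dD}{\eta}+2\eta d^2DL^2T.$$

This is the order that [13, Theorem 1] gives for such losses, and Appendix B proves it directly. Combining the two propositions gives the main theorem.

**Theorem 1.** *Run (2)–(3) with $\eta=1/(L_0\sqrt{dT})$ and any $\lambda>0$. Then $\mathbb E[\bar R_i]\le9\beta$ for $1\le i\le m$, and*

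$$\mathbb E[\bar R_0]\le\lambda\mathcal S^2+\frac{81\alpha^2}{2\lambda}+18\kappa\beta+\frac{4d^{3/2}DL_0}{\sqrt T}+\frac{L_0\mathcal B}{T}.\tag{5}$$

*For the choice $\lambda=2\alpha/\mathcal S$ of [14], defined when $\mathcal S>0$, the first two terms sum to at most $23\alpha\mathcal S$. Hence*

$$\mathbb E[\bar R_0]\le\mathcal O\left(\mathcal S\sqrt{\frac{\ln n_0}{n_0}}+\sqrt{\frac{\ln n_+}{n_+}}+\frac1{\sqrt T}\right),\qquad \mathbb E[\bar R_i]\le\mathcal O\left(\sqrt{\frac{\ln n_+}{n_+}}\right),$$

*with constants depending only on $d,m,L_0,L_c,\rho,M,\mathcal B,\mathcal C,D$.*

**Corollary 1.** *If the tasks are drawn from a fixed distribution $p$ and $\lambda=2\alpha/\mathcal S_p$, the same bounds hold with $\mathcal S_p$ in place of $\mathcal S$.*

Both are proved in Appendix C. The bounds of [14] have the same terms, plus $\sqrt{\ln n_v/n_v}$ in the TAOG, so they follow. Our constants do not depend on $\mathcal S$, so the benefit of task similarity persists as $\mathcal S\to0$.

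## 5 Conclusion

The guarantee of Xu and Zhu follows from a covering bound, the optimality condition of the adaptation step, and a second-difference inequality for FTPL. The last of these does not depend on the law of the perturbation, so it may be useful in other analyses of non-convex FTPL.

## A Proofs for a Single Task

### A.1 Proof of Lemma 1

We use Hoeffding's inequality for vectors [11, Theorem 3.5]. If $X_1,\dots,X_n$ are independent, centered random vectors in a Euclidean space with $\|X_j\|\le a$, then $\mathbb P(\|\frac1n\sum_jX_j\|\ge s)\le2e^{-ns^2/(2a^2)}$ for all $s\ge0$.

Consider $k$ maps $h_i(\cdot,z)$ on $W$, each $L$-Lipschitz and bounded in norm by $b$. Let $E_i(\theta)$ be the average of $h_i(\theta,z)$ over an i.i.d. sample of size $n\ge2$, minus its mean. We claim that

$$\mathbb E\Big[\max_i\sup_W\|E_i\|^2\Big]\le\frac{81}{n}\Big(L\mathcal B+b\sqrt{d\ln n+\ln k}\Big)^2.\tag{6}$$

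A maximal $\mathcal B/\sqrt n$-separated subset of $W$ is a net of that radius. By comparing volumes, it has $N\le(1+2\sqrt n)^d$ points, so $2eN\le(6e\sqrt n)^d\le n^{5d}$.

Let $Y$ be the maximum of $\|E_i\|$ over $i$ and the net. Hoeffding's inequality with $a=2b$ and a union bound give

$$\mathbb E[Y^2]\le\int_0^\infty\min\big\{1,\,2kNe^{-ns/(8b^2)}\big\}\,ds=\frac{8b^2}{n}\ln(2ekN)\le\frac{40b^2}{n}(d\ln n+\ln k).$$

Each $E_i$ is $2L$-Lipschitz, so $\max_i\sup_W\|E_i\|^2\le2Y^2+8L^2\mathcal B^2/n$. This proves (6).

For $\gamma_t$, apply (6) to $\nabla\ell_0$ with $(k,L,b)=(1,\rho,L_0)$. Its mean is $\nabla F_{0,t}$ by dominated convergence. For $\varepsilon_t$, apply (6) to the functions $\ell_i-c_{i,t}$ with $(k,L,b)=(m,L_c,M)$ and use Jensen's inequality. ∎

### A.2 Proof of Proposition 1

Drop the index $t$ and let $\theta=A(\phi)$. The set $\hat{\mathcal K}$ is nonempty, compact and convex. So the minimizer in (2) exists, is unique, and satisfies

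$$\langle\nabla\hat F_0(\theta),\theta-u\rangle\le\lambda\langle\phi-\theta,\theta-u\rangle\qquad\text{for all }u\in\hat{\mathcal K}.\tag{7}$$

**Lipschitz property.** Let $\theta'=A(\phi')$. Add (7) at $u=\theta'$ to its counterpart for $\phi'$ at $u=\theta$. Since $\nabla\hat F_0$ is monotone, $\|\theta-\theta'\|^2\le\langle\phi-\phi',\theta-\theta'\rangle$. Hence $\|\theta-\theta'\|\le\|\phi-\phi'\|$.

**Lower bound.** We first show that

$$\text{every point of either of }\mathcal K,\hat{\mathcal K}\text{ lies within distance }\mathcal B\varepsilon/\mathcal C\text{ of the other set.}\tag{8}$$

A point $x$ of one set lies in $W$, so it violates the constraints of the other by at most $\varepsilon$. The Slater point $\bar x\in W$ of the other set satisfies those constraints with slack $\mathcal C$. By convexity, $(\mathcal Cx+\varepsilon\bar x)/(\mathcal C+\varepsilon)$ lies in the other set. Its distance from $x$ is at most $\mathcal B\varepsilon/(\mathcal C+\varepsilon)$, which proves (8).

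Thus $\theta$ is within $\mathcal B\varepsilon/\mathcal C$ of $\mathcal K$, where $F_0\ge F_0(\theta^*)$. Since $F_0$ is $L_0$-Lipschitz, $F_0(\theta)\ge F_0(\theta^*)-\kappa\varepsilon$.

**Upper bound.** Let $u$ be the projection of $\theta^*$ onto $\hat{\mathcal K}$, and put $r=\|\theta-u\|$. The projection satisfies $\langle\theta^*-u,\theta-u\rangle\le0$. Writing $\phi-\theta=(\phi-\theta^*)+(\theta^*-u)-(\theta-u)$ therefore gives

$$\langle\phi-\theta,\theta-u\rangle\le\|\phi-\theta^*\|\,r-r^2\le\tfrac12\|\phi-\theta^*\|^2-\tfrac12r^2.\tag{9}$$

By convexity, the definition of $\gamma$, (7) and (9),

$$F_0(\theta)-F_0(u)\le\langle\nabla F_0(\theta),\theta-u\rangle\le\gamma r+\frac\lambda2\|\phi-\theta^*\|^2-\frac\lambda2r^2\le\frac\lambda2\|\phi-\theta^*\|^2+\frac{\gamma^2}{2\lambda}.$$

Finally, $F_0(u)-F_0(\theta^*)\le\kappa\varepsilon$ by (8). ∎

## B Proof of Proposition 2

Put $c=L\sqrt d$. For $1\le t\le T+1$ and $\sigma\in\mathbb R^d$, define

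$$\Phi_t(\sigma)=\max_{x\in\Theta}\Big\{\langle\sigma,x\rangle-\sum_{s<t}f_s(x)\Big\},\qquad \Delta_{t,j}(\sigma)=\Phi_t(\sigma+ce_j)+\Phi_t(\sigma-ce_j)-2\Phi_t(\sigma).$$

The function $\Phi_t$ is a maximum of affine functions, so it is convex and $\Delta_{t,j}\ge0$.

**A pointwise inequality.** Let $x$ attain $\Phi_t(\sigma)$ and let $y$ attain $\Phi_{t+1}(\sigma)$. For a suitable $h\in\{\pm ce_1,\dots,\pm ce_d\}$,

$$f_t(x)-f_t(y)\le c\|y-x\|_\infty=\langle h,y-x\rangle.$$

Use $y$ as a candidate in $\Phi_t(\sigma+h)$ and $x$ as a candidate in $\Phi_t(\sigma-h)$:

$$\begin{aligned}\Phi_t(\sigma+h)+\Phi_t(\sigma-h)&\ge\big(\Phi_{t+1}(\sigma)+f_t(y)+\langle h,y\rangle\big)+\big(\Phi_t(\sigma)-\langle h,x\rangle\big)\\&\ge\Phi_{t+1}(\sigma)+\Phi_t(\sigma)+f_t(x).\end{aligned}$$

The left side equals $2\Phi_t(\sigma)+\Delta_{t,j}(\sigma)$ for some $j$. Therefore

$$f_t(x)\le\Phi_t(\sigma)-\Phi_{t+1}(\sigma)+\sum_{j=1}^d\Delta_{t,j}(\sigma).\tag{10}$$

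**Its expectation.** Let $\sigma\sim\mathrm{Exp}(\eta)^d$. Write $\Delta_{t,j}(\sigma)=g(\sigma+ce_j)-g(\sigma)$, where $g(\sigma)=\Phi_t(\sigma)-\Phi_t(\sigma-ce_j)$. Since $\Theta\subseteq[-D,D]^d$, we have $|g|\le cD$. By memorylessness, $\sigma+ce_j$ has the law of $\sigma$ conditioned on $\sigma_j\ge c$. Hence

$$\mathbb E[\Delta_{t,j}(\sigma)]=\mathbb E[g(\sigma)\mid\sigma_j\ge c]-\mathbb E[g(\sigma)]\le2cD\,\mathbb P(\sigma_j<c)\le2\eta c^2D.$$

Apply (10) to $x_t$ and $\sigma_{t-1}$, take expectations, and sum over $t$. The potentials telescope because all perturbations have the same law:

$$\sum_{t=1}^T\mathbb E[f_t(x_t)]\le\mathbb E\big[\Phi_1(\sigma)-\Phi_{T+1}(\sigma)\big]+2\eta d^2DL^2T.$$

Using $\phi$ as a candidate in $\Phi_{T+1}$ gives $\Phi_1(\sigma)-\Phi_{T+1}(\sigma)\le2D\|\sigma\|_1+\sum_tf_t(\phi)$. Since $\mathbb E\|\sigma\|_1=d/\eta$, the proposition follows. ∎

## C Proofs of Theorem 1 and Corollary 1

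**Constraint violation.** Since $\theta_t\in\hat{\mathcal K}_t\subseteq W$, we have $[F_{i,t}(\theta_t)-c_{i,t}]_+\le\varepsilon_t$. Lemma 1 gives $\mathbb E[\bar R_i]\le9\beta$.

**Optimality gap.** Apply the lower bound of (4) at $\phi_t$, and then its upper bound at $\phi^*$:

$$\begin{aligned}\big[F_{0,t}(\theta_t)-F_{0,t}(\theta_t^*)\big]_+&\le F_{0,t}(\theta_t)-F_{0,t}(\theta_t^*)+\kappa\varepsilon_t\\&\le\big\{F_{0,t}(A_t(\phi_t))-F_{0,t}(A_t(\phi^*))\big\}+\frac\lambda2\|\phi^*-\theta_t^*\|^2+\frac{\gamma_t^2}{2\lambda}+2\kappa\varepsilon_t.\end{aligned}\tag{11}$$

The validation sample of round $t$ is independent of $(A_t,\phi_t)$, and $\phi^*$ is deterministic. So the term in braces has the same expectation as $f_t(\phi_t)-f_t(\phi^*)$.

Now condition on all training and validation data. The functions $f_t$ are then fixed, and the perturbations keep their law. Each $f_t$ is $L_0$-Lipschitz because $A_t$ is 1-Lipschitz, and $\phi^*\in\Theta$ by convexity.

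Proposition 2 thus applies with $x_t=\phi_t$ for $t\ge2$ and an auxiliary perturbation $\sigma_0$. Playing $\phi_1$ instead of $x_1$ costs at most $L_0\mathcal B$, because $A_1$ takes values in $W$. With $\eta=1/(L_0\sqrt{dT})$, averaging over the data gives

$$\sum_{t=1}^T\mathbb E\big[f_t(\phi_t)-f_t(\phi^*)\big]\le4d^{3/2}DL_0\sqrt T+L_0\mathcal B.$$

Average (11) over $t$, take expectations, and insert this bound and Lemma 1. The result is (5). At $\lambda=2\alpha/\mathcal S$, its first two terms sum to $(2+81/4)\alpha\mathcal S\le23\alpha\mathcal S$. ∎

**Random tasks.** Apply Theorem 1 conditionally on the tasks, with $\lambda=2\alpha/\mathcal S_p$. The expectation of a minimum is at most the minimum of the expectations, so $\mathbb E[\mathcal S^2]\le\mathcal S_p^2$. Averaging (5) and the TACV bound over the tasks proves Corollary 1. ∎
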